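\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Val}{\mathrm{Val}}

\title{\LARGE \bf Risk-Averse Q-Learning at Every Discount Factor:\\ A Characterization for Two-Player Additive Markov Games}
\author{Claude}
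\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-averse quantal-response equilibrium (RQE) obtains tractability from assumptions on the players instead of the payoffs. In discounted Markov games, however, the known convergence guarantees require a discount factor below a threshold. We determine when this restriction can be removed, for players with smooth regularizers and smooth risk measures who are risk-neutral toward the environment. Call the risk penalties \emph{matched} if each is the Bregman divergence of the opponent's regularizer divided by a constant, and let $\kappa$ be the product of the two constants. For logit players with entropic risk, $\kappa$ is the product of the two temperatures and the two degrees of risk aversion.

If the penalties are matched and $\kappa=1$, then every two-player game with additive rewards and transitions, and in particular every turn-based game, has a unique stationary RQE. Q-learning converges to it at \emph{every} discount factor. Conversely, under any other choice, uniqueness fails in some turn-based game at each discount factor close to one. No choice gives uniqueness at such discount factors in all non-additive games, or in all three-player turn-based games.

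For matched penalties, $\kappa=1$ is also the threshold for well-posedness of smooth additive differential games on a torus. If $\kappa>1$, the Hamilton--Jacobi system is symmetric hyperbolic, and for large discount rates Q-learning converges uniformly in the mesh and the noise. If $\kappa<1$, the system can fail to have a classical solution on every time horizon.
\end{abstract}

\section{INTRODUCTION}

Agents that interact over a long time are usually trained to play stationary policies. In Markov decision processes and zero-sum games this is well founded, since value iteration contracts at every discount factor \cite{shapley}. In general-sum games it is not. Approximating a stationary Nash or coarse correlated equilibrium is PPAD-hard, even in two-player turn-based games with discount factor $1/2$ \cite{dgz}; see also \cite{jms}.

Mazumdar, Panaganti and Shi \cite{mps} showed that risk aversion and bounded rationality give a solution concept, the risk-averse quantal-response equilibrium (RQE), that can be tractable in finite-horizon games whatever the payoffs. Zhang and Mazumdar \cite{zm25} defined a Bellman operator for stationary RQE and gave conditions for it to contract. They later weakened their monotonicity condition and analyzed an actor-critic method \cite{zm26}. Both contraction results need the discount factor $\gamma$ to be below a threshold set by the behavioral parameters. A similar need for heavy discounting appears in the uniqueness condition of \cite{blevins} for continuous-time games with asynchronous moves. This leaves a basic question open: is there one model of behavior that works for all payoffs \emph{and} all discount factors?

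In this paper we answer this question for smooth regularizers and risk measures (Assumption~\ref{ass}), with risk neutrality toward the environment as in \cite{zm26}. Suppose that each player prices a deviation of the opponent by the regret it would cause the opponent, and that the two exchange rates are reciprocal. We call this \emph{critical matching}. For logit players with temperatures $\epsilon_i$ and entropic risk aversion $\tau_i$, it is the condition $\epsilon_1\epsilon_2\tau_1\tau_2=1$. We show that every two-player game with additive rewards and transitions then splits into a zero-sum game followed by a Markov decision process. Value iteration converges at rate $O(t\gamma^t)$ for every $\gamma<1$ (Theorem~\ref{thm:critical}). This covers the turn-based games for which the classical equilibria are hard.

We then prove that critical matching is the \emph{only} choice that gives uniqueness in all turn-based games at all discount factors (Theorem~\ref{thm:char}). No choice does so for general simultaneous moves or for three players (Theorem~\ref{thm:limits}).

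Finally, we let $\gamma\to1$ by shortening the time step, which leads to differential games. Bressan and Shen \cite{bs,bressan} showed that the Hamilton--Jacobi system for feedback Nash equilibria is generically ill-posed in more than one dimension. They obtained weak hyperbolicity by having the players seek a Pareto optimum. We obtain symmetric hyperbolicity without cooperation, whenever the penalties are matched and risk aversion exceeds the critical level. For smooth games on a torus with a large discount rate, this gives convergence of Q-learning uniformly in the mesh (Theorem~\ref{thm:diff}). Below the critical level, well-posedness fails (Theorem~\ref{thm:ill}).

The product $\epsilon_1\epsilon_2\tau_1\tau_2$ already governs the normal form conditions in \cite{mps,zm26}. Our splitting resembles the cooperative-competitive value \cite{kalai} and Coco-Q learning \cite{cocoq}. There it is imposed through side payments, while here it follows from individual optimization. The proofs also use invariant norms for matrix semigroups \cite{rota}, Markov chain approximation \cite{kd}, and the energy method for symmetric systems \cite{majda}.

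\section{PRELIMINARIES}

Player $i\in\{1,2\}$ has a finite action set $\sA_i$ with at least two elements. Its simplex is $\Delta_i$, with relative interior $\Delta_i^\circ$. A stage game is a pair $\bQ=(Q_1,Q_2)$ of matrices, both indexed by $\sA_1\times\sA_2$. We write $Q(x,x')=x^TQx'$ for mixed actions $x,x'$.

\subsection{Risk-Aversion and Bounded Rationality}

Player $i$ has a regularizer $\psi_i$ (written $\epsilon_i\nu_i$ in \cite{zm25}) and a risk penalty $D_i$. Define
\begin{align*}
g_i(y)&=\max_{\pi\in\Delta_i}\{\pi^Ty-\psi_i(\pi)\},\\
\phi_i(y,\pi)&=\min_{p\in\Delta_{-i}}\{p^Ty+D_i(p,\pi)\},\qquad \pi\in\Delta_{-i}^\circ .
\end{align*}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $\psi_i$ and $D_i(\cdot,\pi)$ take values in $[0,\infty]$, are convex and lower semicontinuous, and are finite on the open simplex. Also $\min\psi_i=0$ and $D_i(\pi,\pi)=0$. The function $g_i$ is $C^\infty$, its gradient has range $\Delta_i^\circ$, and its Hessian has kernel $\R\one$ everywhere. The function $\phi_i$ is $C^1$.
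\end{assumption}

This covers the entropy and log-barrier regularizers, shifted by a constant, and the KL and reverse KL penalties. It excludes nonsmooth risk measures such as the worst case. It implies
\[
g_i(0)=0,\qquad \phi_i(0,\pi)=0,\qquad \nabla_y\phi_i(0,\pi)=\pi .
\]
It also implies that $\nabla g_i(y)$ determines $y$ modulo $\one$, and that $\psi_i$ is smooth on $\Delta_i^\circ$.

The players maximize the negatives of the losses in \cite{zm25}:
\begin{align*}
U_1(\pi;Q_1)&=\phi_1(Q_1^T\pi_1,\pi_2)-\psi_1(\pi_1),\\
U_2(\pi;Q_2)&=\phi_2(Q_2\pi_2,\pi_1)-\psi_2(\pi_2).
\end{align*}
An RQE is a pair $\pi\in\Delta_1^\circ\times\Delta_2^\circ$ of mutual best responses. By concavity, this means
\begin{equation}\label{eq:foc}
\begin{aligned}
\pi_1&=\nabla g_1(Q_1p_1), & p_1&=\nabla_y\phi_1(Q_1^T\pi_1,\pi_2),\\
\pi_2&=\nabla g_2(Q_2^Tp_2), & p_2&=\nabla_y\phi_2(Q_2\pi_2,\pi_1).
\end{aligned}
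\end{equation}
Here $p_i$ is the strategy of the adversary imagined by player $i$. When the RQE is unique, $\Val(\bQ)\in\R^2$ denotes its payoff vector. It satisfies
\begin{equation}\label{eq:basic}
\begin{gathered}
\Val(\bQ+c)=\Val(\bQ)+c\quad(c\in\R^2),\\
\min Q_i\le \Val_i(\bQ)\le\max Q_i .
\end{gathered}
\end{equation}

A matrix is \emph{additive} if it is a function of $a_1$ plus a function of $a_2$. If $Q_i(a_1,a_2)=y_{i1}(a_1)+y_{i2}(a_2)$ for both $i$, then \eqref{eq:foc} shows that the RQE is unique, with
\begin{equation}\label{eq:add}
\pi_i=\nabla g_i(y_{ii}),\qquad \Val_i=g_i(y_{ii})+\phi_i(y_{i,-i},\pi_{-i}).
\end{equation}

\subsection{Discounted Infinite-Horizon Markov Games}

A Markov game has finitely many states, rewards $\br=(r_1,r_2)$, a transition kernel $P$ and a discount factor $\gamma<1$. Rewards are arbitrary reals unless stated otherwise. The game is \emph{additive} \cite{rtv} if all the matrices $r_i(s,\cdot)$ and $P(s'|s,\cdot)$ are additive. It is \emph{turn-based} if at each state they all depend on the action of a single player, the mover. Turn-based games are additive.

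For a stationary policy pair $\pi$, the value $V_i^\pi$ is the fixed point of the monotone $\gamma$-contraction
\[
(T_i^\pi V_i)(s)=U_i\big(\pi(s);(r_i+\gamma PV_i)(s,\cdot)\big).
\]
We call $\pi$ a \emph{stationary RQE} if no player can raise its value at any state by changing its own stationary policy. The next fact is the usual policy improvement argument; compare \cite[Prop.~2.6]{zm26}.

\begin{lemma}\label{lem:dp}
A pair $\pi$ is a stationary RQE if and only if $\pi(s)$ is an RQE of $(\br+\gamma PV^\pi)(s,\cdot)$ for every $s$.
\end{lemma}
\begin{proof}
Suppose that the stagewise condition holds, and let $\pi'$ be a deviation of player $i$. Then $T_i^{\pi'}V_i^\pi\le V_i^\pi$, and iterating gives $V_i^{\pi'}\le V_i^\pi$. If the condition fails for $i$ at $s$, let $\pi'$ improve the stage payoff at $s$ only. Then $V_i^{\pi'}\ge T_i^{\pi'}V_i^\pi\ge V_i^\pi$, and the last inequality is strict at $s$.
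\end{proof}

When the stage games that arise have unique RQE, stationary RQE therefore correspond bijectively to the fixed points of either of the operators
\begin{align*}
(TV)(s)&=\Val\big((\br+\gamma PV)(s,\cdot)\big),\\
(\sT\bQ)(s,a)&=\br(s,a)+\gamma\textstyle\sum_{s'}P(s'|s,a)\Val(\bQ(s',\cdot)).
\end{align*}
In an additive game, $\sT$ acts on the space of additive $Q$ functions. The Q-learning iteration of \cite{zm25} is
\begin{equation}\label{eq:ql}
\bQ_{t+1}=(1-\alpha_t)\bQ_t+\alpha_t\sT\bQ_t,\qquad \alpha_t\in[0,1].
\end{equation}

\section{PROPERTIES OF RQE UNDER MATCHED PENALTIES}

For $\pi=\nabla g_i(y)$, the Bregman divergence of $\psi_i$ is
\[
B_i(p,\pi)=\psi_i(p)+g_i(y)-p^Ty .
\]
This is the regularized payoff that player $i$ loses by playing $p$ instead of its quantal response $\pi$.

\begin{definition}
The penalties are \emph{matched} if $D_i=B_{-i}/\theta_i$ for constants $\theta_1,\theta_2>0$. We then set $\kappa=\theta_1\theta_2$. They are \emph{critically matched} if also $\kappa=1$.
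\end{definition}

Entropy regularizers with weights $\epsilon_i$ and penalties $\mathrm{KL}/\tau_i$ are matched, with $\theta_i=\tau_i\epsilon_{-i}$. The pairs KL/log-barrier and reverse KL/entropy used in \cite{zm26} are not.

Multiplying $(r_2,\psi_2,D_2)$ by $c>0$ leaves the equilibria unchanged and turns $(\theta_1,\theta_2)$ into $(c\theta_1,\theta_2/c)$. Whenever matching is assumed for two players, we may thus \emph{normalize} so that $\theta_1=\theta_2=\theta=\sqrt\kappa$.

Minimizing over $p$ shows that $D_i=B_{-i}/\theta_i$ gives
\begin{equation}\label{eq:risk}
\phi_i(y,\nabla g_{-i}(z))=\frac{g_{-i}(z)-g_{-i}(z-\theta_i y)}{\theta_i},
\end{equation}
with minimizer $p_i=\nabla g_{-i}(z-\theta_iy)$. By \eqref{eq:add}, the value of an additive stage game is then $\Val=W^1+W^2$, where the vectors $W^k\in\R^2$ are determined by
\begin{equation}\label{eq:W}
\begin{aligned}
W^k_k&=g_k(y_{kk}),\\
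W^k_k-\theta W^k_{-k}&=g_k(y_{kk}-\theta y_{-k,k}).
\end{aligned}
\end{equation}
So each player's move acts on two linear combinations of the payoffs separately. When $\theta=1$, the two players share one of these combinations up to sign. We write $Q^\pm=Q_1\pm Q_2$ and $\Val^\pm=\Val_1\pm\Val_2$.

\begin{proposition}\label{prop:split}
If $\theta=1$ and $\bQ$ is additive, then
\begin{align*}
\Val^-&=\max_{p_2}\min_{p_1}\{Q^-(p_2,p_1)-\psi_1(p_2)+\psi_2(p_1)\},\\
\Val^+&=\max_{\pi_1,\pi_2}\min_{p_1,p_2}\big\{Q^+(\pi_1,\pi_2)+Q^-(\pi_1,p_1)\\
&\qquad-Q^-(p_2,\pi_2)-2\psi_1(\pi_1)-2\psi_2(\pi_2)\\
&\qquad+\psi_1(p_2)+\psi_2(p_1)\big\},
\end{align*}
where $\pi_i$ ranges over $\Delta_i^\circ$ and $p_i$ over $\Delta_{-i}^\circ$.
\end{proposition}
\begin{proof}
Put $z_1=y_{11}-y_{21}$ and $z_2=y_{22}-y_{12}$, so that $Q^-(a_1,a_2)=z_1(a_1)-z_2(a_2)$. By \eqref{eq:W},
\begin{align*}
\Val^-&=g_1(z_1)-g_2(z_2),\\
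\Val^+&=2g_1(y_{11})+2g_2(y_{22})-g_1(z_1)-g_2(z_2).
\end{align*}
The first formula follows from the definition of $g_i$. In the second, the three payoff terms add up to
\[
2\pi_1^Ty_{11}+2\pi_2^Ty_{22}-p_2^Tz_1-p_1^Tz_2,
\]
so the four optimizations separate and give the same value.
\end{proof}

For $\theta>1$ the shared combination is lost, but a common inner product appears in its place.

\begin{proposition}\label{prop:sym}
Let the penalties be matched, let $\bQ$ be additive, and let $\xi=\xi_1(a_1)+\xi_2(a_2)$. The derivative of $u\mapsto\Val(Q_1+u_1\xi,Q_2+u_2\xi)$ at $u=0$ is
\begin{equation}\label{eq:A}
A=cI+\begin{bmatrix}X&Y/\theta\\X/\theta&Y\end{bmatrix},
\end{equation}
where $X=(\pi_1-p_2)^T\xi_1$, $Y=(\pi_2-p_1)^T\xi_2$ and $c=\xi(p_2,p_1)$. If $\kappa>1$, every such $A$ is self-adjoint for the inner product $u^TSu'$, where
\[
S=\begin{bmatrix}\theta&-1\\-1&\theta\end{bmatrix}.
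\]
\end{proposition}
\begin{proof}
Differentiating \eqref{eq:W} gives \eqref{eq:A}. The matrix $SA=cS+(\theta-\theta^{-1})\,\mathrm{diag}(X,Y)$ is symmetric, and $S\succ0$ when $\theta>1$.
\end{proof}

\section{TRACTABILITY OF RQE AT EVERY DISCOUNT FACTOR}

\subsection{Convergence under Critical Matching}

\begin{theorem}\label{thm:critical}
Let the penalties be critically matched and normalized. In every additive Markov game and for every $\gamma<1$, the operator $\sT$ is a $\frac{1+\gamma}2$-contraction on additive $Q$ functions in the norm
\[
\|\bQ\|_*=\max\Big\{\|Q^-\|_\infty,\ \tfrac{1-\gamma}{4}\|Q^+\|_\infty\Big\}.
\]
The stationary RQE is unique. Its $Q$ function $\bQ^*$ satisfies, for every additive $\bQ$,
\[
\|\sT^t\bQ-\bQ^*\|_\infty\le2(t+1)\gamma^t\|\bQ-\bQ^*\|_\infty .
\]
\end{theorem}
\begin{proof}
Let $\mathbf{E}=\bQ-\bQ'$ and $\mathbf{F}=\sT\bQ-\sT\bQ'$. Maxima, minima and expectations are nonexpansive, so Proposition~\ref{prop:split} gives
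\begin{equation}\label{eq:tri}
\begin{aligned}
\|F^-\|_\infty&\le\gamma\|E^-\|_\infty,\\
\|F^+\|_\infty&\le\gamma\big(\|E^+\|_\infty+2\|E^-\|_\infty\big).
\end{aligned}
\end{equation}
Hence
\[
\|\mathbf F\|_*\le\gamma\big(1+\tfrac{1-\gamma}2\big)\|\mathbf E\|_*\le\tfrac{1+\gamma}2\|\mathbf E\|_* .
\]
Uniqueness follows from Lemma~\ref{lem:dp}. Now take $\bQ'=\bQ^*$ and $e=\|\mathbf E\|_\infty$, so that $\|E^\pm\|_\infty\le2e$. After $t$ steps, \eqref{eq:tri} bounds the error in $Q^-$ by $2e\gamma^t$ and the error in $Q^+$ by $(2+4t)e\gamma^t$. The error in each $Q_i$ is at most the average of the two.
\end{proof}

In words, $V_1-V_2$ is the value of a regularized zero-sum game with reward $r_1-r_2$, played between the two imagined adversaries. Once it is known, $V_1+V_2$ is the value of a regularized decision process, and the optimal policy of that process is the RQE. No monotonicity of the stage game is used.

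\begin{corollary}
Let the penalties be critically matched and let $\gamma<1$.
\begin{enumerate}
\item[(a)] In an additive game, \eqref{eq:ql} converges to $\bQ^*$ from any additive $\bQ_0$ whenever $\sum_t\alpha_t=\infty$.
\item[(b)] In a turn-based game, index $\bQ$ by the state and the mover's action. After each observed transition $(s,a,s')$, let both players update with the same step size:
\begin{align*}
Q_i(s,a)\leftarrow{}&(1-\alpha)Q_i(s,a)\\
&+\alpha\big[r_i(s,a)+\gamma\Val_i(\bQ(s',\cdot))\big].
\end{align*}
Suppose that step sizes lie in $[0,1]$ and are chosen before $s'$ is drawn. If those used at each $(s,a)$ satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$ almost surely, then $\bQ\to\bQ^*$ almost surely.
\end{enumerate}
In both cases the policies converge to the stationary RQE.
\end{corollary}
\begin{proof}
In (a), step $t$ multiplies $\|\bQ_t-\bQ^*\|_*$ by at most $1-\alpha_t(1-\gamma)/2$.

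For (b) we use \cite[Thm.~3]{tsitsiklis}. Under these step size conditions, asynchronous stochastic approximation of a weighted maximum norm contraction converges almost surely, provided the noise is a martingale difference with conditional variance $O(1+\|\bQ\|^2)$. In the coordinates $(Q^-,Q^+)$ our update is such a scheme, by Theorem~\ref{thm:critical}. The variance bound follows from \eqref{eq:basic}. The policies are continuous in $\bQ$ by \eqref{eq:add}.
\end{proof}

By \eqref{eq:add}, the update in (b) needs only the player's own rewards and table, and the opponent's current policy at $s'$. The guarantee also degrades continuously if $\kappa$ is not exactly one.

\begin{proposition}
For matched penalties, $T$ is a contraction in every additive game with
\[
\gamma<\sqrt\kappa\big/\big(1+\sqrt{|1-\kappa|}\big).
\]
\end{proposition}
\begin{proof}
The case $\kappa=1$ follows from \eqref{eq:tri} applied to values. Otherwise let $\ell=\sqrt{|1-\theta^2|}$ and $\Lambda=(1+\ell)/\theta\ge1$, and define
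\[
N(u)=\max\Big\{|u_1|,|u_2|,\tfrac{|u_1-\theta u_2|}{\ell},\tfrac{|u_2-\theta u_1|}{\ell}\Big\}.
\]
Change each vector $(y_{11}(a),y_{21}(a))$ by at most $1$ in this norm. By \eqref{eq:W}, the change $u$ in $W^1$ has $|u_1|\le1$ and $|u_1-\theta u_2|\le\ell$. Hence $|u_2|\le\Lambda$ and
\[
|u_2-\theta u_1|=\big|(1-\theta^2)u_1-(u_1-\theta u_2)\big|/\theta\le\ell\Lambda .
\]
So $W^1$ is $\Lambda$-Lipschitz, and by symmetry so is $W^2$.

Write $P=P_1(\cdot|s,a_1)+P_2(\cdot|s,a_2)$. By shifting constants between the summands, we can make both nonnegative. Their masses add up to one for all actions, so they depend only on $s$. Therefore $T$ is $\gamma\Lambda$-Lipschitz in the norm $\max_sN(V(s))$.
\end{proof}

\subsection{Necessity of Critical Matching}

We now show that no other behavior works. The first lemma lets us construct counterexamples with arbitrary rewards.

\begin{lemma}\label{lem:scale}
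Suppose that some game with real rewards has two stationary RQE. Then, for every $\gamma$ close enough to $1$, so does some game with discount factor $\gamma$ and rewards in $[0,1]$. If the first game is turn-based, so is the second.
\end{lemma}
\begin{proof}
Let $\gamma'<\gamma$ be the original discount factor. For each reward vector $\rho$ of the original game, add an absorbing state with constant reward $\frac12\one+\frac{1-\gamma}{\gamma-\gamma'}\rho$. Its entries lie in $[0,1]$ when $\gamma$ is close to $1$. At an original state, pay $\frac12\one$. Follow $P$ with probability $\gamma'/\gamma$, and otherwise move to the absorbing state for $\br(s,a)$.

Add $\frac1{2(1-\gamma)}\one$ to the values of an original equilibrium. The resulting stage games at the original states are the old ones shifted by the same constant. By Lemma~\ref{lem:dp}, the equilibrium extends to the new game.
\end{proof}

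Consider the linear space of stage games that depend only on $a_1$, the space of those that depend only on $a_2$, or the space of all stage games. Suppose that $\Val$ is single-valued and continuous on this space and differentiable at a point $\bQ^0$. The \emph{linearization} at $\bQ^0$ is the tuple of $2\times2$ matrices
\[
J_a=\partial\Val/\partial\bQ(a).
\]
Here $a$ ranges over the mover's actions in the first two cases, which we call turn-based, and over joint actions in the third. By \eqref{eq:basic}, $\sum_aJ_a=I$.

When player 1 moves, \eqref{eq:add} gives $\Val=(g_1(y_1),\phi_2(y_2,\nabla g_1(y_1)))$. Hence
\begin{equation}\label{eq:J}
J_a=\begin{bmatrix}\pi_1(a)&0\\ \ast&p_2(a)\end{bmatrix}.
\end{equation}

Let $\sJ$ be a set of linearizations that includes all the turn-based ones. Let $\sM$ be the smallest convex set of matrices that contains $0$ and $I$ and satisfies
\begin{equation}\label{eq:closure}
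(J_a)\in\sJ,\ \ M_a\in\sM\ \Longrightarrow\ \textstyle\sum_aJ_aM_a\in\sM .
\end{equation}
The set $\sM$ contains every $J_a$. It is also closed under products: for $M'\in\sM$, the set $\{M:MM'\in\sM\}$ has all the defining properties of $\sM$.

\begin{lemma}\label{lem:loop}
If $\det(I-M)<0$ for some $M\in\sM$, then some game has two stationary RQE. If $\sJ$ has only turn-based linearizations, this game is turn-based.
\end{lemma}
\begin{proof}
Fix a state $s_0$ and an absorbing state $\bot$ with zero reward. A \emph{fragment} is a finite acyclic set of further states, whose exits lead to $s_0$ or $\bot$, together with an entry distribution. If $s_0$ is assigned the value $z$, backward induction gives an expected entry value $\Phi_\gamma(z)$. This map is continuous, and \eqref{eq:basic} gives $\|\Phi_\gamma(z)\|_\infty\le\|z\|_\infty+C$.

We claim that every $M\in\sM$ has a fragment with $\Phi_\gamma(0)=0$ and $\Phi_\gamma'(0)\to M$ as $\gamma\to1$. Entering directly at $\bot$ or $s_0$ realizes $0$ or $I$. Mixing entry distributions realizes convex combinations. For \eqref{eq:closure}, let $(J_a)$ be the linearization at $\bQ^0$, and let the fragments $\Phi_{a,\gamma}$ realize $M_a$. Enter at a new state where action $a$ pays $\bQ^0(a)-\Val(\bQ^0)$ and leads to the entry of fragment $a$. The value of this state is
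\[
\Val\big((\bQ^0(a)+\gamma\Phi_{a,\gamma}(z))_a\big)-\Val(\bQ^0).
\]
It vanishes at $z=0$, with derivative $\gamma\sum_aJ_a\Phi'_{a,\gamma}(0)$. This proves the claim.

Take a fragment for the given $M$. Let $s_0$ pay nothing and lead to the entry, whatever the actions. The fixed points of $T$ then correspond to the zeros of
\[
z\mapsto z-\gamma\Phi_\gamma(z).
\]
By the growth bound, this map has Brouwer degree $1$ on a large ball. For $\gamma$ close to $1$, its Jacobian determinant at the zero $z=0$ is negative, so that zero has local degree $-1$. Hence there is another zero.
\end{proof}

The next lemma is the main step of the converse.

\begin{lemma}\label{lem:irred}
If the matrices $J_a$ occurring in $\sJ$ have no common real left eigenvector, then $\det(I-M)<0$ for some $M\in\sM$.
\end{lemma}
\begin{proof}
In dimension two, the hypothesis also excludes a common right eigenvector. So $\sM x$ and $w\sM$ span the plane for every nonzero column $x$ and every nonzero row $w$.

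We first show that $\sM$ is unbounded. Suppose not, and fix $x\ne0$. Then
\[
N(w)=\sup_{M,M'\in\sM}w(M-M')x
\]
is a norm on rows. The matrices $M_a$ in \eqref{eq:closure} can be chosen independently, so $\sum_aN(wJ_a)\le N(w)$. Since $\sum_awJ_a=w$, equality holds.

Let $w$ be an extreme point of the unit ball. The equality exhibits $w$ as a convex combination of the unit vectors $wJ_a/N(wJ_a)$, over those $a$ with $wJ_a\neq0$. Hence $wJ_a=N(wJ_a)w$ for every $a$ and every tuple in $\sJ$. This contradicts the hypothesis.

Now let $\sC$ be the set of limits of sequences $t_nM_n$ with $M_n\in\sM$ and $t_n\downarrow0$. It is a closed cone, and it contains some $C\ne0$ because $\sM$ is unbounded. It is closed under products, and under multiplication by $\sM$ on either side. It lies in $\overline\sM$, since $\sM$ is convex and contains $0$.

As $D_2(\cdot,\pi_1)$ is finite on the open simplex, some $y_2$ has $\phi_2(y_2,\pi_1)<\pi_1^Ty_2$. For this $y_2$ we have $p_2\ne\pi_1$. By \eqref{eq:J}, some $J\in\sM$ then has eigenvalues $\lambda>\lambda'\ge0$. So $J^n/\lambda^n$ converges to a rank-one projection $\Pi=xw$ with $wx=1$.

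Choose $M,M'\in\sM$ with $c=wMCM'x\ne0$. Then
\[
c\,\Pi=\lim_n\lambda^{-2n}J^nMCM'J^n\in\sC .
\]
Squaring and rescaling gives $2\Pi\in\sC\subset\overline\sM$. Finally, $\det(I-2\Pi)=-1$, and the determinant is continuous.
\end{proof}

\begin{lemma}\label{lem:eig}
If the turn-based linearizations have a common left eigenvector $w$, then the penalties are critically matched and $w$ is a multiple of $(1,-\theta_2)$.
\end{lemma}
\begin{proof}
By symmetry assume $w_2\ne0$. When player 1 moves, \eqref{eq:J} forces $wJ_a=p_2(a)w$. Therefore
\[
w_1g_1(y_1)+w_2\phi_2(y_2,\nabla g_1(y_1))
\]
has zero derivative in every direction that preserves $w_1y_1+w_2y_2$. So it is a function of that vector alone.

If $w_1=0$, then $\phi_2(y,\pi)$ does not depend on $\pi$, which contradicts $\nabla_y\phi_2(0,\pi)=\pi$. We can thus scale $w$ to $(1,-\theta_2)$ with $\theta_2\neq0$. Comparing $(y_1,y_2)$ with $(y_1-\theta_2y_2,0)$ gives
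\[
g_1(y_1)-\theta_2\phi_2(y_2,\nabla g_1(y_1))=g_1(y_1-\theta_2y_2).
\]
Since $\phi_2$ is concave in $y_2$, and $g_1$ is convex and not affine, $\theta_2>0$. So $\phi_2$ is the function in \eqref{eq:risk}, and conjugate duality gives $D_2=B_1/\theta_2$.

The same argument applies when player 2 moves, with $w$ rescaled to $(-1/\theta_2,1)$. It gives $D_1=B_2/\theta_1$ with $\theta_1=1/\theta_2$.
\end{proof}

\begin{theorem}\label{thm:char}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] The penalties are critically matched.
\item[(b)] For every $\gamma<1$ and every additive game, $\sT$ is a contraction on additive $Q$ functions in some norm.
\item[(c)] For every $\gamma<1$, every turn-based game with rewards in $[0,1]$ has a unique stationary RQE.
\end{enumerate}
If they fail, then for every $\gamma$ close enough to $1$, some turn-based game with rewards in $[0,1]$ has at least two stationary RQE.
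\end{theorem}
\begin{proof}
Theorem~\ref{thm:critical} shows that (a) implies (b), and Lemma~\ref{lem:dp} shows that (b) implies (c). If (a) fails, let $\sJ$ consist of the turn-based linearizations. Lemmas~\ref{lem:eig}, \ref{lem:irred}, \ref{lem:loop} and~\ref{lem:scale}, in this order, give the last assertion. In particular (c) fails.
\end{proof}

Thus, for the KL/log-barrier and reverse KL/entropy pairs, no fixed amount of risk aversion or bounded rationality removes the restriction on $\gamma$.

\subsection{Non-Additive Games and Three Players}

We next show that Theorem~\ref{thm:critical} cannot be extended to all simultaneous-move games or to three players. In a three-player turn-based game, a state with mover $k$ has stage values
\[
\Val_k=g_k(y_k),\qquad\Val_i=\phi_{ik}(y_i,\nabla g_k(y_k))\quad(i\ne k).
\]
Here each $\phi_{ik}$ comes from a penalty $D_{ik}$ as in Assumption~\ref{ass}. The proofs of Lemmas~\ref{lem:dp}, \ref{lem:scale} and~\ref{lem:loop} do not use the number of players.

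\begin{theorem}\label{thm:limits}
Fix any regularizers and penalties satisfying Assumption~\ref{ass}. For every $\gamma$ close enough to $1$, each of the following classes contains a game with rewards in $[0,1]$ and at least two stationary RQE:
\begin{enumerate}
\item[(a)] two-player games, not required to be additive;
\item[(b)] three-player turn-based games.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scale}, one example with real rewards suffices in each case.

(a) By Theorem~\ref{thm:char}, we may assume critical matching, with $\theta=1$. Then \eqref{eq:foc} reads
\begin{equation}\label{eq:sys}
\begin{aligned}
\pi_1&=\nabla g_1(Q_1p_1),& p_1&=\nabla g_2(Q_2^Tp_2-Q_1^T\pi_1),\\
\pi_2&=\nabla g_2(Q_2^Tp_2),& p_2&=\nabla g_1(Q_1p_1-Q_2\pi_2).
\end{aligned}
\end{equation}
This is a continuous fixed point problem for $(p_1,p_2)$ on a compact convex set, so it has a solution. If some stage game has two RQE, we follow it by an absorbing state and are done. Otherwise the solution is unique, and hence continuous in $\bQ$, and so is $\Val$.

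Substituting \eqref{eq:sys} into the payoffs gives
\[
\Val_1=g_1(Q_1p_1)+g_2(Q_2^Tp_2)+\psi_2(p_1)-Q_2(p_2,p_1),
\]
and the symmetric formula for $\Val_2$. Therefore
\[
\Val^-=Q^-(p_2,p_1)-\psi_1(p_2)+\psi_2(p_1).
\]
Perturb both $Q_1$ and $Q_2$ in the same direction $G$, so that $Q^-$ is fixed. If the solution is differentiable, \eqref{eq:sys} shows that the derivative of $\Val^-$ is
\begin{equation}\label{eq:der}
\dot p_2^TQ_2(\pi_2-p_1)+\dot p_1^TQ_1^T(p_2-\pi_1).
\end{equation}

Take $Q_2$ non-additive and $Q_1=\one b^T$. The second term of \eqref{eq:der} then vanishes. The strategies $\pi_1,\pi_2,p_2$ do not depend on $b$, while $p_1$ ranges over all of $\Delta_2^\circ$ as $b$ varies. Since $Q_2$ is not additive, we can choose $b$ so that $q=\pi_2-p_1$ satisfies $Q_2q\notin\R\one$. Put
\begin{gather*}
C=\nabla^2g_1(Q_1p_1-Q_2\pi_2),\qquad C'=\nabla^2g_2(Q_2^Tp_2),\\
K=Q_2C'Q_2^T .
\end{gather*}
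Because $C\one=0$, linearizing \eqref{eq:sys} yields
\[
(I+CK)\dot p_2=-C\big(Gq+Q_2C'G^Tp_2\big).
\]
Because $Q_1^T\dot\pi_1=0$, it also gives $\dot p_1$ explicitly in terms of $\dot p_2$ and $G$. The matrices $C$ and $K$ are positive semidefinite, so $I+CK$ is invertible. By the implicit function theorem, the solution and $\Val$ are smooth near $\bQ$.

Let $v=Q_2q-(p_2^TQ_2q)\one$ and $G=vq^T/|q|^2$. Then $Gq=v$ and $G^Tp_2=0$, so \eqref{eq:der} equals
\[
v^T\dot p_2=-v^TC^{1/2}\big(I+C^{1/2}KC^{1/2}\big)^{-1}C^{1/2}v .
\]
This is negative, since $v\notin\ker C$. It also equals $\sum_aG(a)(1,-1)J_a\one$, so $(1,-1)$ is not a left eigenvector of every $J_a$ at $\bQ$.

Add this linearization to the turn-based ones. By Lemma~\ref{lem:eig}, the resulting set has no common left eigenvector. Lemmas~\ref{lem:irred} and~\ref{lem:loop} now apply.

(b) If some pair of players is not critically matched, use Theorem~\ref{thm:char} in a game where the third player never moves. Otherwise $D_{ik}=B_k/\theta_{ik}$ for all $i\ne k$.

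When $k$ moves, use the three coordinates $V_k$ and $V_k-\theta_{ik}V_i$ for $i\ne k$. By \eqref{eq:risk}, each is obtained by applying $g_k$ to the same combination of payoffs. In these coordinates $J_a$ is diagonal. Its entries are the probabilities of $a$ under three distributions that can be chosen freely in $\Delta_k^\circ$.

Let these distributions approach vertices. We find that $(\Pi_{ik},I-\Pi_{ik},0,\dots,0)$ is a limit of linearizations, where
\[
\Pi_{ik}=e_i(e_i-e_k/\theta_{ik})^T
\]
is the projection onto the coordinate $V_k-\theta_{ik}V_i$. By \eqref{eq:closure}, $\overline\sM$ contains $\Pi_{12}$ and $\Pi_{21}$. It then also contains
\[
M=(I-\Pi_{23})\Pi_{12}+\Pi_{23}\Pi_{21}=\Pi_{12}+\Pi_{21}.
\]
Since $\det(I-M)=-1/(\theta_{12}\theta_{21})<0$, Lemma~\ref{lem:loop} applies to a nearby element of $\sM$.
\end{proof}

\section{WELL-POSEDNESS OF RQE IN DIFFERENTIAL GAMES}

The discount factor also tends to one when a fixed continuous system is played with ever shorter time steps. We show that in this limit the whole range $\kappa>1$ is usable. In this section the penalties are matched and normalized.

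The state lies in the torus $\mathbb T^d=\R^d/\mathbb Z^d$. Its drift is $b_1(x,a_1)+b_2(x,a_2)$, and it is driven by $\sqrt{2\sigma}$ times a Brownian motion, with $\sigma\in[0,1]$. Player $i$ has reward rate $r_{i1}(x,a_1)+r_{i2}(x,a_2)$ and discount rate $\beta>0$. All these functions are $C^\infty$ in $x$ and extend linearly to mixed actions.

Policies are Lipschitz feedbacks. Player $i$ evaluates a pair $\pi$ by the infimum, over Lipschitz feedbacks $p$ that replace $\pi_{-i}$ in the drift, of
\begin{align*}
\mathbb E\int_0^\infty e^{-\beta t}\big[&r_{ii}(x,\pi_i)+r_{i,-i}(x,p)\\
&-\psi_i(\pi_i)+D_i(p,\pi_{-i})\big]\,dt .
\end{align*}
Let $H(x,\nabla v)$ be the value of the additive stage game with
\[
y_{ik}(a)=r_{ik}(x,a)+b_k(x,a)^T\nabla v_i ,
\]
and let $\sL$ be the Laplacian. The stationary and finite-horizon Hamilton--Jacobi systems are
\begin{align}
\beta v&=\sigma\sL v+H(x,\nabla v),\label{eq:hj}\\
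\partial_tv+\beta v&=\sigma\sL v+H(x,\nabla v),\qquad v(0,\cdot)=0,\label{eq:hjt}
\end{align}
where $t$ is the time remaining.

A $C^2$ solution of \eqref{eq:hj} yields a stationary RQE. Indeed, its stage strategies $\pi_i$ and $p_i$ are Lipschitz and form a pointwise saddle point. By It\^o's formula, $\pi_i$ earns at least $v_i$ against every $p$, and no policy earns more than $v_i$ against $p_i$.

For an integer $1/\delta\geq3$, we define an additive Markov game $\mathcal{MG}_\delta$ on the grid of mesh $\delta$. It has the same rewards, regularizers and penalties. Let $\bar b\ge1$ bound all components of $b_1$ and $b_2$, and set
\begin{gather*}
\sigma_\delta=\sigma+\bar b\delta,\qquad h=\big(\beta+2d\sigma_\delta/\delta^2\big)^{-1},\qquad\gamma=1-\beta h,\\
P(x\pm\delta e_j|x,a)=\frac h\gamma\Big(\frac{\sigma_\delta}{\delta^2}\pm\frac{(b_1+b_2)_j}{2\delta}\Big).
\end{gather*}
Note that $\gamma\to1$ as $\delta\to0$, while the behavioral parameters stay fixed.

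Run \eqref{eq:ql} from $\bQ_0=\br$ with a constant step size $\alpha$. Then $\bQ_n=\br+\gamma PV_n$, where $V_0=0$ and $V_{n+1}=(1-\alpha)V_n+\alpha TV_n$. By \eqref{eq:basic}, the scaled values $v_n=hV_n$ satisfy $v_{n+1}=F(v_n)$, where
\begin{equation}\label{eq:F}
F(v)=v+\eta\big[\sigma_\delta\sL_\delta v+H(x,\partial^\delta v)-\beta v\big],\quad\eta=\alpha h .
\end{equation}
Here $\partial^\delta$ is the centered difference gradient and $\sL_\delta$ is the standard discrete Laplacian.

Let $\sB$ be the unit ball of the Sobolev space $H^m(\mathbb T^d;\R^2)$ with $m=d+4$, using the inner product $S$ on $\R^2$. It is a compact subset of $C^4$.

\begin{theorem}\label{thm:diff}
Let $\kappa>1$. There are constants $\beta_0,\alpha_0,t_0,C>0$, independent of $\sigma$, $\delta$ and $\beta$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\beta\ge\beta_0$, then \eqref{eq:hj} has exactly one solution $v^*$ in $\sB$.
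\item[(b)] If $\beta\ge\beta_0$ and $0<\alpha\le\alpha_0$, Q-learning from $\bQ_0=\br$ converges to a stationary RQE of $\mathcal{MG}_\delta$. Its scaled value $v^\delta$ satisfies, at every grid point,
\[
|v_n-v^\delta|\le Ce^{-\alpha(1-\gamma)n/4},\qquad|v^\delta-v^*|\le C\sqrt\delta .
\]
\item[(c)] For every $\beta>0$, \eqref{eq:hjt} has a unique $C^2$ solution on $[0,t_0]$. If $\beta\ge\beta_0$, it exists for all time and converges to $v^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
We let $F$ act on functions on the whole torus. Restricting to the grid recovers the algorithm. Write $\|\cdot\|$ for the $L^2$ norm.

Let $A_j$ be the derivative of $H$ with respect to the argument $\partial_jv\in\R^2$. By Proposition~\ref{prop:sym}, it is self-adjoint. The operator $\partial_j^\delta$ is an average of translates of $\partial_j$. So there is a constant $K$ such that, for all $v\in\sB$ and all $\delta$, the fields $A_j(x,\partial^\delta v(x))$ are bounded by $K$ and $K$-Lipschitz in $x$. Set $\alpha_0=1/(4+K^2)$ and take $\alpha\le\alpha_0$.

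\emph{Linear estimate.} For any self-adjoint fields $A_j$ with these bounds, let $L=\sigma_\delta\sL_\delta+\sum_jA_j\partial_j^\delta$. We claim that
\begin{equation}\label{eq:lin}
\|(1-\eta\beta)u+\eta Lu\|\le(1-\eta\beta+\eta dK/2)\|u\| .
\end{equation}
By self-adjointness, $2\delta\langle u,A_j\partial^\delta_ju\rangle$ equals
\[
\int\big\langle u(x),\,[A_j(x)-A_j(x+\delta e_j)]\,u(x+\delta e_j)\big\rangle\,dx .
\]
With $E=-\langle u,\sL_\delta u\rangle\geq0$, it follows that
\[
\langle u,Lu\rangle\le-\sigma_\delta E+\tfrac{dK}2\|u\|^2 .
\]
We also have $\|\sL_\delta u\|^2\le4dE/\delta^2$ and $\sum_j\|\partial_j^\delta u\|^2\le E$. Since $\eta\le\alpha\delta^2/(2d\sigma_\delta)$ and $\sigma_\delta\ge\delta$,
\begin{align*}
\eta\|Lu\|^2&\le\eta\big(8d\sigma_\delta^2/\delta^2+2dK^2\big)E\\
&\le\alpha(4+K^2)\sigma_\delta E\le\sigma_\delta E .
\end{align*}
Now expand the square of the left side of \eqref{eq:lin}. As $\eta\beta\le\alpha\le1/4$, the terms in $E$ have a nonpositive sum. The remaining terms give the claim.

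\emph{Invariance of $\sB$.} For $v\in\sB$ and $|\mu|\le m$, write
\[
\partial^\mu\big[H(x,\partial^\delta v)\big]=\textstyle\sum_jA_j\partial_j^\delta\partial^\mu v+R_\mu .
\]
The remainder $R_0$ is bounded. For $\mu\neq0$, the chain rule expresses $R_\mu$ as a sum of bounded functions times products of derivatives of $\partial^\delta v$. Each factor has order less than $m$, and the total order is at most $m$. At most one factor has order above $m/2$, and it is bounded in $L^2$. The others are bounded in $L^\infty$, because $m/2+1<m-d/2$.

So $\|R_\mu\|$ is bounded uniformly in $v$ and $\delta$. Applying \eqref{eq:lin} to each $\partial^\mu v$ gives
\[
\|F(v)\|_{H^m}\le(1-\eta\beta+\eta dK/2)\|v\|_{H^m}+\eta C_1 .
\]
If $\beta\ge\beta_0:=\max\{dK,2C_1\}$, then $F(\sB)\subset\sB$. For arbitrary $\beta>0$, the iterates from $0$ stay in $\sB$ while $n\eta\le t_0:=1/(dK/2+C_1)$.

\emph{Contraction.} Let $\beta\ge\beta_0$ and $v,v'\in\sB$. Averaging the $A_j$ along the segment from $v'$ to $v$ puts $F(v)-F(v')$ in the form \eqref{eq:lin}. So $F$ contracts $\sB$ in $L^2$ by the factor $1-\eta\beta/2$.

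The ball $\sB$ is closed in $L^2$, so $F$ has a fixed point $v^\delta\in\sB$. The restriction of $v^\delta/h$ to the grid is a fixed point of $T$. Since $m/2>1+d/2$, we have
\begin{equation}\label{eq:interp}
\|u\|_{C^1}\le C\|u\|_{H^{m/2}}\le C\|u\|^{1/2}\|u\|_{H^m}^{1/2}.
\end{equation}
Together with $\eta\beta=\alpha(1-\gamma)$, this gives the first bound in (b).

\emph{Stationary limit.} As $\delta\to0$, a subsequence of the $v^\delta$ converges in $C^4$ to a solution $v^*\in\sB$ of \eqref{eq:hj}. By Taylor expansion, any solution $v^*\in\sB$ has $\|F(v^*)-v^*\|\le C\eta\delta$. The contraction property then gives $\|v^*-v^\delta\|\le2C\delta/\beta$. This proves uniqueness in (a). With \eqref{eq:interp}, it also gives the second bound in (b).

\emph{Finite horizon.} Interpolate the iterates linearly in the time variable $n\eta$. On $[0,t_0]$, or for all time if $\beta\geq\beta_0$, they lie in $\sB$ and are Lipschitz in time into $L^2$, uniformly in $\delta$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^4$, locally uniformly in time, as $\delta\to0$. The limit solves the integral form of \eqref{eq:hjt}. Its time derivative is therefore continuous into $C^2$, and differentiating the equation shows that it is $C^2$ jointly in $(t,x)$.

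The difference $u$ of two $C^2$ solutions satisfies
\[
\partial_tu+\beta u=\sigma\sL u+\textstyle\sum_jA_j\partial_ju,
\]
with $A_j$ self-adjoint and $K'$-Lipschitz in $x$ for some $K'$. Integration by parts gives $\frac{d}{dt}\|u\|^2\le(dK'-2\beta)\|u\|^2$, and hence uniqueness. For solutions in $\sB$ we may take $K'=K$. Comparing with the constant solution $v^*$ proves convergence when $\beta\ge\beta_0$.
\end{proof}

The lower bound on $\beta$ serves to keep the values smooth, which can fail even in deterministic control with one player. The next result shows that when $\kappa<1$, neither a large discount rate nor a short horizon helps.

\begin{theorem}\label{thm:ill}
Let $\kappa<1$. There is a smooth game with $d=1$ and $\sigma=0$ such that, for all $\beta>0$ and $t_1>0$, system \eqref{eq:hjt} has no $C^2$ solution on $[0,t_1]\times\mathbb T$.
\end{theorem}
\begin{proof}
Let $\varrho(x)$ be smooth and not identically zero, and let it vanish on an open interval $I$. Take $r_{11}=\varrho(x)$ for all actions and $r_{22}=0$. Let $r_{12}$ and $r_{21}$ be nonconstant in the action and independent of $x$.

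At $\nabla v=0$ we then have $\pi_1\ne p_2$ and $\pi_2\ne p_1$. So we can choose $b_1,b_2$, independent of $x$, such that $X=1$ and $Y=-1$ in \eqref{eq:A}. The Hamiltonian is $H=H_0(\partial_xv)+\varrho(x)e_1$. The matrix $H_0'(0)$ has the eigenvalues $c\pm\sqrt{1-1/\kappa}$, which are not real.

Suppose that $v$ is a $C^2$ solution, and put $u=e^{\beta t}\partial_tv-H_0(0)$. Then $u$ is $C^1$ and
\[
\partial_tu=H_0'(\partial_xv)\,\partial_xu,\qquad u(0,x)=\varrho(x)e_1 .
\]
If a real $2\times2$ matrix $A$ has no real eigenvalue, the quadratic form $\zeta\mapsto\det(A\zeta,\zeta)$ is definite. After shrinking $t_1$, we therefore have
\[
|\partial_tu|^2+|\partial_xu|^2\le\pm K\det(\partial_tu,\partial_xu),
\]
with a fixed sign and a fixed constant $K$.

Extend $u$ by zero to $(-1,0]\times I$. The extension is locally Lipschitz and satisfies the same inequality almost everywhere on the connected open set
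\[
\big((0,t_1)\times\R\big)\cup\big((-1,0]\times I\big).
\]
Up to a reflection, it is thus a quasiregular map. By Stoilow's factorization theorem \cite[Sec.~5.5]{aim}, a quasiregular map of a planar domain is a holomorphic function composed with a homeomorphism. Since $u$ vanishes on an open set, it vanishes identically. Letting $t\downarrow0$ gives $\varrho\equiv0$, a contradiction.
\end{proof}

\section{CONCLUSIONS}

Among smooth models of risk aversion and bounded rationality with a risk-neutral view of the environment, critical matching is the only one that gives a unique stationary RQE in all two-player additive games at all discount factors. Under it, Q-learning converges. No such model achieves uniqueness in all non-additive games or in all three-player turn-based games. For matched penalties in smooth differential games, the same critical value separates symmetric hyperbolicity from ill-posedness.

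Several questions remain. Our converse results prove non-uniqueness, not computational hardness, and they do not cover nonsmooth risk measures or risk aversion toward the environment. In continuous time we have treated only smooth solutions. At $\kappa=1$, Theorem~\ref{thm:critical} applies to every grid game at every discount rate, and it would be interesting to know whether those equilibria converge as the mesh vanishes.

\begin{thebibliography}{99}
\bibitem{shapley} L. S. Shapley, ``Stochastic games,'' \emph{Proc. Natl. Acad. Sci.}, vol.~39, 1953.
\bibitem{dgz} C. Daskalakis, N. Golowich, and K. Zhang, ``The complexity of Markov equilibrium in stochastic games,'' arXiv:2204.03991, 2022.
\bibitem{jms} Y. Jin, V. Muthukumar, and A. Sidford, ``The complexity of infinite-horizon general-sum stochastic games,'' arXiv:2204.04186, 2022.
\bibitem{mps} E. Mazumdar, K. Panaganti, and L. Shi, ``Tractable equilibrium computation in Markov games through risk aversion,'' arXiv:2406.14156, 2024.
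\bibitem{zm25} Y. Zhang and E. Mazumdar, ``Convergent Q-learning for infinite-horizon general-sum Markov games through behavioral economics,'' arXiv preprint, August 2025.
\bibitem{zm26} Y. Zhang and E. Mazumdar, ``Provably convergent actor-critic for MARL through risk-aversion,'' arXiv:2602.12386, 2026.
\bibitem{blevins} J. R. Blevins and Y. Jeong, ``Multiplicity and uniqueness of equilibria in continuous-time dynamic discrete games,'' arXiv:2610.33660, 2026.
\bibitem{bs} A. Bressan and W. Shen, ``Semi-cooperative strategies for differential games,'' \emph{Int. J. Game Theory}, vol.~32, pp.~561--593, 2004.
\bibitem{bressan} A. Bressan, ``Noncooperative differential games,'' \emph{Milan J. Math.}, vol.~79, 2011.
\bibitem{kalai} A. Kalai and E. Kalai, ``Cooperation in strategic games revisited,'' \emph{Quart. J. Econ.}, vol.~128, 2013.
\bibitem{cocoq} E. Sodomka, E. Hilliard, M. Littman, and A. Greenwald, ``Coco-Q: Learning in stochastic games with side payments,'' in \emph{Proc. ICML}, 2013.
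\bibitem{rota} G.-C. Rota and G. Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, 1960.
\bibitem{kd} H. J. Kushner and P. Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed. Springer, 2001.
\bibitem{majda} A. Majda, \emph{Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables}. Springer, 1984.
\bibitem{rtv} T. E. S. Raghavan, S. H. Tijs, and O. J. Vrieze, ``On stochastic games with additive reward and transition structure,'' \emph{J. Optim. Theory Appl.}, vol.~47, 1985.
\bibitem{tsitsiklis} J. N. Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,'' \emph{Machine Learning}, vol.~16, 1994.
\bibitem{aim} K. Astala, T. Iwaniec, and G. Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton Univ. Press, 2009.
\end{thebibliography}

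\end{document}
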